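# ONE LIPSCHITZ LINK IS ENOUGH: MINIMAX AND EFFICIENT ESTIMATION OF THE MEAN OF A BOUNDED M.A.R. RESPONSE UNDER A FUNCTIONAL SINGLE-INDEX STRUCTURE AND STRICT OVERLAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We estimate, from i.i.d. data, the mean of a bounded response that is missing at random given a Hilbert-valued covariate. The probability of observation has a known positive lower bound. From any bounded, pointwise separable Donsker class we build an estimator that is root-n normal, with the nonparametric efficient variance, as soon as the regression function or the inverse observation probability is a multiple of a member of the class. The estimator is not told which one, and the other function need only be measurable. This covers Lipschitz functions of an unknown single index whenever the covariate has a finite second moment. For links with Hölder exponents β₁, β₂ ∈ [0,1], in infinite dimension and over all covariate laws with second moment at most one, the minimax rate is exactly*

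$$n^{-(\beta_1+\beta_2)/(2+2\min(\beta_1,\beta_2))}.$$

*The same estimator attains it without knowing the exponents. In this scale, root-n estimation is therefore possible if and only if one link is Lipschitz. No polynomial bound on the computing time is claimed.*

**Keywords:** *missing data; functional single-index model; minimax rate; double robustness; Donsker class; hazard function.*

## 1. INTRODUCTION

Nonparametric smoothing with a functional covariate is governed by small-ball probabilities, which are very small for most processes (Ferraty and Vieu [1]). A single-index structure is a standard way around this difficulty; see Chen et al. [2].

Bouabça et al. [3] consider the conditional hazard at a fixed curve when responses are missing at random (M.A.R.). Their discussion singles out the estimation of the mean as an important application and a direction for further work. Missingness matters more there: at a fixed curve it only thins the sample, whereas it biases every average over curves, including the survival function and the hazard of the population. Ferraty et al. [4] treat the mean by kernel methods, under smoothness and small-ball conditions.

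Two unknown functions are involved, the regression $m$ and the observation probability $\varrho$. Robins and Ritov [5] showed that root-$n$ estimation is possible for arbitrary $m$ if $\varrho$ is known, and that uniform consistency is impossible if both are unrestricted. The question is how much structure is needed between these extremes.

The usual theory of the augmented weighting estimator [6, 7] asks that the product of the two estimation errors be $o(n^{-1/2})$. This cannot be guaranteed when one function is arbitrary and the other is nonparametric. Higher-order and series methods [8, 9, 10] weaken the requirement by using linear spaces of approximants. For Hölder classes on $[0,1]^d$ with a regular design, the threshold is that the *sum* of the two exponents reaches $d/2$ [8, 11]. Nearest neighbour matching on an estimated index is studied in [12, 13, 14] for finite-dimensional parametric scores.

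Several results need structure on one side only. Hirshberg and Wager [15] obtain efficient estimators when $m$ lies in a Donsker class, with very little assumed on $\varrho$. Wang and Shah [16] allow a general $m$ when $\varrho$ is sparse and logistic. Bradic et al. [17] find, in approximately sparse linear models, that the better of the two sparsity exponents decides whether root-$n$ estimation is possible. Methods of doubly robust inference [18, 19] tolerate one poor fit, under further conditions on regressions on the fitted functions.

In this article the response is bounded and $\varrho$ has a known positive lower bound. We prove that a Donsker condition on *either* function suffices for efficiency, with one estimator for both cases. The case of structured $m$, taken alone, is essentially that of [15]. To our knowledge, the case of structured $\varrho$ and the joint statement are new for general classes. We then find the exact minimax rate under functional single-index structures, assuming only a second moment for the curve.

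Section 2 gives the estimator and the assumptions. Section 3 contains the results and their proofs, with an application to the hazard function. Section 4 gives examples.

## 2. MODEL DEFINITION AND NOTATION

### 2.1. MODEL AND ESTIMATOR

Let $(A_i,B_i,\omega_i)_{i\le n}$, $n\ge2$, be independent copies of $(A,B,\omega)$. The curve $A$ lies in a separable Hilbert space $\mathcal F$ with orthonormal basis $(\nu_j)$. The response $B$ is seen only when $\omega=1$. For a given function $\phi$, put $Y=\phi(A,B)$; an example is $Y=\mathbf 1\{B>b\}$. We estimate $\mu=\mathbb EY$. Write

$$m(a)=\mathbb E[Y\mid A=a],\qquad \varrho(a)=\mathbb P(\omega=1\mid A=a),\qquad x^*=(x_1^*,x_2^*)=(m,1/\varrho).$$

We shall assume $0\le Y\le1$ and $\varrho\ge1/M$, so that $x^*$ takes its values in $K=[0,1]\times[1,M]$. Set

$$\psi=m(A)+\frac{\omega\,(Y-m(A))}{\varrho(A)},\qquad V=\operatorname{Var}\psi .$$

The number $V$ is the efficiency bound of the nonparametric M.A.R. model, and it is unchanged if $\varrho$ is known [6, 20]. The word "efficient" always refers to this bound.

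The estimator is built from a class $\mathcal G$ of functions on $\mathcal F$. For single-index models we take

$$\mathcal G_0=\{g(\langle\theta,\cdot\rangle):\ \|\theta\|\le1,\ g:\mathbb R\to[-1,1]\text{ is 1-Lipschitz}\}.$$

**Pilot.** Reserve the last $n_0=\lfloor\sqrt n\rfloor$ observations and put $N=n-n_0$. Fix a sequence of sets generating the Borel σ-field. Its first $\lfloor\frac12\log_2n_0\rfloor$ members generate a partition with at most $\sqrt{n_0}$ cells. On each cell, using the reserved observations, let $p_1$ be the mean of the observed $Y_i$, and let $p_2$ be the reciprocal of the response rate, capped at $M$. If the cell has no observed response, put $p=(p_1,p_2)=(0,M)$.

**Test vectors.** We identify a function $f$ with the vector $f(i)=f(A_i)$, $i\le N$. For $g\in\mathbb R^N$ and bounded $T\subset\mathbb R^N$, put

$$\|g\|_N^2=\frac1N\sum_{i\le N}g(i)^2,\qquad \mathcal R(T)=\frac1{\sqrt N}\,\mathbb E_\sigma\sup_{g\in T}\Big|\sum_{i\le N}\sigma_ig(i)\Big|,$$

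where the $\sigma_i$ are independent fair signs. For $c\in\{1,2\}$ and integers $L,j\ge1$, define

$$T_{c,L,j}=\{0\}\cup\{f-p_c:\ f\in L\mathcal G,\ \|f-p_c\|_N<2^{-j}\},\qquad s_{c,L,j}=\max\{L2^{-j/2},\mathcal R(T_{c,L,j})\},$$

$$T=\mathcal G\cup\{p_1,p_2\}\cup\bigcup_{c,L,j}s_{c,L,j}^{-1}\,T_{c,L,j}.\tag{1}$$

This is a bounded subset of $\mathbb R^N$. For $0\le i\le N$, let

$$\Phi_i(z_1,\dots,z_i)=\mathbb E_\sigma\sup_{g\in T}\Big|\sum_{l\le i}z_lg(l)+M\sum_{l>i}\sigma_lg(l)\Big|.\tag{2}$$

**Forecasts.** We go through $i=1,\dots,N$ in order. Before reading $(\omega_i,\omega_iY_i)$, we choose a forecast $x(i)=(x_1(i),x_2(i))\in K$ of $x^*(i)$. We then record

$$e_1(i)=\omega_i(Y_i-x_1(i)),\qquad e_2(i)=1-\omega_ix_2(i),\qquad d(i)=x(i)-p(i).$$

Define the $2\times2$ matrices $S_i$ and the numbers $D_i$ by

$$S_i=\sum_{l\le i}e(l)\,d(l)^\top,\qquad D_i=\Big(M^2+\sum_{l<i}|d(l)|^2\Big)^{1/2}.$$

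To choose $x(i)$, put $\varphi_{i,c}(z)=\Phi_i(e_c(1),\dots,e_c(i-1),z)$ and

$$\gamma_c(i)=\frac{\varphi_{i,c}(M)-\varphi_{i,c}(-M)}{2M},\qquad H_i(y)=\gamma(i)+\frac{2S_{i-1}(y-p(i))}{D_i},\quad y\in K.\tag{3}$$

Let $\Pi_K$ be the projection onto $K$. By Brouwer's theorem, $y\mapsto\Pi_K(y+H_i(y))$ has a fixed point. We take for $x(i)$ the lexicographically smallest one, which is a measurable choice. Since $K$ is a rectangle,

$$H_{i,c}(x(i))\,\big(y_c-x_c(i)\big)\le0\qquad\text{for all }y\in K,\ c=1,2.\tag{4}$$

**Estimator.** Finally,

$$\hat\psi_i=x_1(i)+x_2(i)\,\omega_i\,(Y_i-x_1(i)),\qquad \hat\mu=\frac1N\sum_{i\le N}\hat\psi_i,\qquad \hat V=\frac1N\sum_{i\le N}(\hat\psi_i-\hat\mu)^2.\tag{5}$$

### 2.2. ASSUMPTIONS

**(W1)** $\mathbb P(\omega=1\mid A,B)=\varrho(A)\ge1/M$ for a known $M\ge4$, and $0\le Y\le1$.

**(W2)** $\mathcal G$ consists of Borel functions bounded by 1, and $t\mathcal G\subset\mathcal G$ for $|t|\le1$. Every member is a pointwise limit of a sequence from one countable subclass.

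**(W3)** $\mathcal G$ is Donsker for the law of $A$, and at least one of $m$ and $1/\varrho$ belongs to $L\mathcal G$ for some $L$.

**(W4)** $\mathbb E\|A\|^2<\infty$.

**(W5)** At least one of $m$ and $\varrho$ has the form $g(\langle\theta,\cdot\rangle)$, with $\theta\in\mathcal F$ and $g$ Lipschitz.

A *modulus* is a nondecreasing concave function $\kappa:(0,\infty)\to(0,1]$ with $\kappa(1)=1$. The ratio $\kappa(t)/t$ is then nonincreasing. Let $\mathcal S(\kappa)$ be the set of functions $g(\langle\theta,\cdot\rangle)$ with $\|\theta\|\le1$, $g$ Borel and

$$|g(z)-g(z')|\le\kappa(|z-z'|)\qquad\text{for }z\ne z'.$$

For $\kappa\equiv1$ we enlarge $\mathcal S(\kappa)$ to all Borel functions, so that no index is assumed. Hölder exponent $\beta$ corresponds to $\kappa(t)=\min(1,t^\beta)$.

The model $\mathcal P(\kappa_1,\kappa_2)$ consists of the laws of $(A,Y,\omega)$ satisfying (W1) with $B=Y$, together with

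$$\mathbb E\|A\|^2\le1,\qquad m\in\mathcal S(\kappa_1),\qquad \varrho\in\mathcal S(\kappa_2).$$

The two indices may differ.

### 2.3. SOME COMMENTARIES

There is no small-ball condition, no condition on the decay of the coefficients of $A$ or $\theta$, and no density for the index. The estimator uses only $M$ and $\mathcal G$.

The construction combines several known ideas.

- Kim et al. [21] observed that a predictor whose residuals are nearly orthogonal to a class of weights can replace weighting by any member of that class.
- Choosing a forecast by a fixed point is the device of defensive forecasting and deterministic calibration [22, 23].
- The function (2) is the potential used in online prediction when the covariates are known in advance [24, 25].
- Sequential versions of the augmented estimator appear in [26].

Here the two forecasts are also tested against each other, through $S_i$, which gives double robustness. The normalizations $s_{c,L,j}$ and $D_i$ give efficiency.

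## 3. RESULTS AND DISCUSSION

### 3.1. RESULTS

Unless stated otherwise, $C$ denotes a constant depending only on $M$.

**Theorem 1.** *Take $\mathcal G=\mathcal G_0$.*

*(a) Under (W1), (W4) and (W5),*

$$\hat\mu=\frac1n\sum_{i\le n}\psi_i+o_P(n^{-1/2}),\qquad \sqrt n(\hat\mu-\mu)\Rightarrow\mathcal N(0,V),\qquad \hat V\xrightarrow{P}V.\tag{6}$$

*(b) Let $\mathcal F$ be infinite-dimensional, let $\kappa_1,\kappa_2$ be moduli, and let $\tau=\tau_n\in(0,1]$ solve*

$$\tau\max\{\kappa_1(\tau),\kappa_2(\tau)\}=n^{-1/2}.\tag{7}$$

*Then, the infimum being over all estimators,*

$$\frac{\kappa_1(\tau)\kappa_2(\tau)}{512}\le\inf_{\tilde\mu}\sup_{\mathcal P(\kappa_1,\kappa_2)}\mathbb E|\tilde\mu-\mu|\le\sup_{\mathcal P(\kappa_1,\kappa_2)}\mathbb E|\hat\mu-\mu|\le C\kappa_1(\tau)\kappa_2(\tau).$$

*In particular, the minimax risk is $O(n^{-1/2})$ if and only if $\kappa_c(t)=O(t)$ as $t\to0$ for at least one $c$.*

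*Proof:* We deduce the result from Theorems 2, 3 and 4 and Lemma 3 below. Clipping a link does not worsen its modulus. We may therefore suppose that the links of $m$ and $\varrho$ take values in $[0,1]$ and $[1/M,1]$, respectively. Taking the reciprocal of the second link multiplies its increments by at most $M^2$.

Under (W5), $m$ or $1/\varrho$ thus lies in some $L\mathcal G_0$. By Lemma 3, $\mathcal G_0$ is Donsker, and Theorem 3 gives (a).

For (b), abbreviate $k_c=\kappa_c(\tau)\ge\tau$ and $\bar k=\max(k_1,k_2)$. Replace the link $g$ of $x_c^*$ by

$$g_\tau(z)=\frac1\tau\int_z^{z+\tau}g(t)\,dt.$$

Its distance from $g$ is at most $M^2k_c$, and its Lipschitz constant is at most $M^2k_c/\tau$. We obtain $f_c\in L_c\mathcal G_0$ with

$$L_c=M^2k_c/\tau,\qquad \sup|x_c^*-f_c|\le M^2k_c.$$

If $\kappa_c\equiv1$, the choice $f_c=0$ has the same properties.

By Lemma 3 and (7), the number $\eta$ in Theorem 2 is at most $C\tau\bar k$. Hence $L_c\eta\le Ck_c\bar k$. Theorem 2 bounds the risk by

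$$C\big(k_1k_2+\min(k_1,k_2)\,\bar k\big)=2Ck_1k_2.$$

The lower bound is Theorem 4. Finally, $\sqrt n\,k_1k_2=\min_c\kappa_c(\tau_n)/\tau_n$ and $\tau_n\le n^{-1/4}$. The last assertion follows because each $\kappa_c(t)/t$ is monotone. ∎

**Theorem 2.** *Assume (W1) and (W2), and put $\eta=(1+\mathbb E\mathcal R(\mathcal G))/\sqrt N$. For $c=1,2$, take any $L_c\ge1$ and $f_c\in L_c\mathcal G$, and put $\delta_c^2=\mathbb E(x_c^*(A)-f_c(A))^2$. Then*

$$\mathbb E|\hat\mu-\mu|\le C\Big[\delta_1\delta_2+\min\Big\{L_1\eta+\delta_1\sqrt{L_2\eta},\ \ L_2\eta+\delta_2\sqrt{L_1\eta}\Big\}\Big].$$

*In particular, if $m$ or $1/\varrho$ lies in $L\mathcal G$ with $L\ge1$, the risk is at most $CL\eta$.*

*Proof:* Let $\mathbb E_i$ denote expectation given the reserved observations, all the curves, and $(\omega_l,\omega_lY_l)_{l\le i}$. Call a vector $z$ *predictable* if $z(i)$ is determined by the variables given in $\mathbb E_{i-1}$. The forecasts are predictable. Put

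$$\Delta_c=x_c^*-x_c,\qquad [f,g]=\frac1N\sum_{i\le N}\varrho(i)f(i)g(i).$$

The M.A.R. condition gives

$$\mathbb E_{i-1}e_c(i)=\varrho(i)\Delta_c(i),\qquad \mathbb E_{i-1}\hat\psi_i=m(i)-\varrho(i)\Delta_1(i)\Delta_2(i).\tag{8}$$

We have $|e_c(i)|\le M$. Orthogonality of martingale differences therefore gives, for predictable $z$,

$$\mathbb E\Big(\frac1N\sum_ie_c(i)z(i)-[\Delta_c,z]\Big)^2\le\frac{M^2}N\,\mathbb E\|z\|_N^2.\tag{9}$$

In the same way, since the $\hat\psi_i$ are bounded and the $m(i)$ are i.i.d. with mean $\mu$,

$$\mathbb E|\hat\mu-\mu|\le CN^{-1/2}+\mathbb E\big|[\Delta_1,\Delta_2]\big|.\tag{10}$$

For $c,c'\in\{1,2\}$ we use the decomposition

$$[\Delta_c,\Delta_{c'}]=[\Delta_c,f_{c'}-x_{c'}]+[\Delta_c,x_{c'}^*-f_{c'}].\tag{11}$$

Corollary 1 below shows that the first term has expected absolute value at most $CL_{c'}\eta$.

If $c'=c$, the second term is at most $\frac12[\Delta_c,\Delta_c]+\frac12\|x_c^*-f_c\|_N^2$. Hence

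$$\mathbb E[\Delta_c,\Delta_c]\le CL_c\eta+\delta_c^2.$$

If $c'\ne c$, the Cauchy–Schwarz inequality now gives

$$\mathbb E\big|[\Delta_1,\Delta_2]\big|\le CL_{c'}\eta+\delta_{c'}\big(\delta_c+C\sqrt{L_c\eta}\big).$$

We take the better choice of $c'$ and use (10), noting that $N^{-1/2}\le L_{c'}\eta$. The theorem is thus a consequence of the next two lemmas and their corollary. ∎

**Lemma 1.** *Under (W2), $\mathcal R(T)\le\mathcal R(\mathcal G)+M+5$.*

*Proof:* Fix the data. The two pilots contribute at most $1+M$. Put

$$Z_{c,L,j}=\frac1{s_{c,L,j}\sqrt N}\sup_{g\in T_{c,L,j}}\Big|\sum_i\sigma_ig(i)\Big|.$$

Its mean is at most 1. The vectors of $s_{c,L,j}^{-1}T_{c,L,j}$ have norm $\|\cdot\|_N$ at most $2^{-j/2}/L$. The Efron–Stein inequality [27, Chapter 3] therefore gives $\operatorname{Var}Z_{c,L,j}\le2\cdot2^{-j}/L^2$. It follows that

$$\mathbb E_\sigma\sup_{c,L,j}Z_{c,L,j}\le1+\Big(\sum_{c,L,j}\operatorname{Var}Z_{c,L,j}\Big)^{1/2}\le4.\qquad∎$$

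**Lemma 2.** *Under (W1) and (W2), with $|\cdot|$ the Frobenius norm, the variable*

$$U=\sum_{c=1}^2\sup_{g\in T}\Big|\sum_ie_c(i)g(i)\Big|+\frac{|S_N|^2}{D_N}$$

*satisfies $\mathbb EU\le CN\eta$.*

*Proof:* Put

$$U_i=\sum_{c=1}^2\Phi_i(e_c(1),\dots,e_c(i))+\frac{|S_i|^2}{D_i}.$$

Then $U_0=2M\sqrt N\,\mathcal R(T)$ and $U_N=U$.

The function $\varphi_{i,c}$ is convex, so it lies below its chord on $[-M,M]$. By (2), the value of this chord at 0 is $\Phi_{i-1}(e_c(1),\dots,e_c(i-1))$. Consequently

$$\Phi_i(e_c(1),\dots,e_c(i))\le\Phi_{i-1}(e_c(1),\dots,e_c(i-1))+\gamma_c(i)e_c(i).\tag{12}$$

Since $D_i\ge D_{i-1}$, we also have

$$\frac{|S_i|^2}{D_i}-\frac{|S_{i-1}|^2}{D_{i-1}}\le\frac{2e(i)^\top S_{i-1}d(i)+|e(i)|^2|d(i)|^2}{D_i}.$$

Add these inequalities and use (3) and (8):

$$\mathbb E_{i-1}U_i-U_{i-1}\le\varrho(i)\sum_{c=1}^2H_{i,c}(x(i))\,\Delta_c(i)+\frac{2M^2|d(i)|^2}{D_i}.\tag{13}$$

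The first term is nonpositive by (4), applied with $y=x^*(i)\in K$.

As $|d(i)|\le M$, we have $D_i^2\ge\sum_{l\le i}|d(l)|^2$. Comparison with $\int t^{-1/2}dt$ gives

$$\sum_i\frac{|d(i)|^2}{D_i}\le2\Big(\sum_i|d(i)|^2\Big)^{1/2}\le2M\sqrt N.$$

Summing (13), we find $\mathbb EU\le2M\sqrt N\,\mathbb E\mathcal R(T)+4M^3\sqrt N$. Lemma 1 completes the proof. ∎

**Corollary 1.** *Under (W1) and (W2), for $L\ge1$, $f\in L\mathcal G$ and $c,c'\in\{1,2\}$,*

$$\mathbb E\big|[\Delta_c,f-x_{c'}]\big|\le CL\eta.$$

*Proof:* We have $x_{c'}=p_{c'}+d_{c'}$, and $T$ contains $f/L$ and $p_{c'}$. Hence

$$\Big|\sum_ie_c(i)\big(f(i)-x_{c'}(i)\big)\Big|\le(L+1)U+\sqrt{D_NU}.$$

Now use $D_N\le M\sqrt N$, Lemma 2 and (9). ∎

**Theorem 3.** *Under (W1), (W2) and (W3), the three conclusions in (6) hold.*

*Proof:* We use three standard properties of a bounded Donsker class [28, Lemmas 2.3.6 and 2.3.11, Theorem 2.10.6]. Here $g,g'$ range over $\mathcal G$, and $\|\cdot\|_2$ is the $L^2$ norm for the law of $A$:

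$$\sup_N\mathbb E\mathcal R(\mathcal G)<\infty,\qquad \sup_{g,g'}\big|\,\|g-g'\|_N-\|g-g'\|_2\big|\xrightarrow{P}0,$$

$$\lim_{t\to0}\limsup_N\mathbb E\mathcal R\big(\{g-g':\|g-g'\|_2\le t\}\big)=0.\tag{14}$$

The first property and Lemma 2 give $U=O_P(\sqrt N)$. Hence also $S_N=O_P(\sqrt N)$.

*The pilots are consistent.* The cell averages of $\omega Y$ and $\omega$ estimate $\varrho m$ and $\varrho$. Their integrated mean square distance from the cell expectations is $O(\sqrt{n_0}/n_0)$. The cell expectations converge in $L^2$ by the martingale convergence theorem. Since $\varrho\ge1/M$ and $p$ is bounded, $\mathbb E\|p_c-x_c^*\|_2^2\to0$. By independence of the two subsamples, $\|p_c-x_c^*\|_N=o_P(1)$.

*The forecasts are consistent.* By (9),

$$[\Delta_c,d_c]=\frac{(S_N)_{cc}}N+o_P(1)=o_P(1).$$

Since $d_c=(x_c^*-p_c)-\Delta_c$, it follows that

$$[d_c,d_c]=[x_c^*-p_c,d_c]+o_P(1)=o_P(1).$$

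Thus $\|d_c\|_N$ and $\|\Delta_c\|_N$ tend to 0 in probability, and in mean square because they are bounded. In particular $D_N=o_P(\sqrt N)$, which improves the bound on $S_N$ to

$$|S_N|\le\sqrt{D_NU}=o_P(\sqrt N).\tag{15}$$

*The product term is negligible.* Choose $c$ and an integer $L$ with $x_c^*\in L\mathcal G$, and let $c'$ be the other index. By (9) and (15),

$$[\Delta_{c'},\Delta_c]=\frac1N\sum_ie_{c'}(i)\big(x_c^*(i)-p_c(i)\big)+o_P(N^{-1/2}).\tag{16}$$

Fix $j$. With probability tending to one, $\|x_c^*-p_c\|_N<2^{-j}$, so that $x_c^*-p_c\in T_{c,L,j}$. On this event, (1) bounds the absolute value of the sum in (16) by $s_{c,L,j}U$. On the same event,

$$s_{c,L,j}\le L2^{-j/2}+2^{-j}+\mathcal R\big(\{f-x_c^*:\ f\in L\mathcal G,\ \|f-x_c^*\|_N<2^{1-j}\}\big).$$

By (14), the right side tends to 0 in probability as first $N\to\infty$ and then $j\to\infty$. Since $U=O_P(\sqrt N)$, we obtain $[\Delta_1,\Delta_2]=o_P(N^{-1/2})$.

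*Conclusion.* We have

$$|\hat\psi_i-\psi_i|\le C\big(|\Delta_1(i)|+|\Delta_2(i)|\big),$$

so $\mathbb E\|\hat\psi-\psi\|_N^2\to0$. This gives $\hat V\to V$ in probability. With (8) and martingale orthogonality, it also gives

$$\frac1N\sum_{i\le N}(\hat\psi_i-\psi_i)=-[\Delta_1,\Delta_2]+o_P(N^{-1/2})=o_P(N^{-1/2}).$$

As $N/n\to1$, the means of $\psi_i$ over $i\le N$ and over $i\le n$ differ by $o_P(n^{-1/2})$. The central limit theorem finishes the proof. ∎

The next lemma is in the spirit of Maurer's chain rule [29]. We prove it because Theorem 1 needs a bound free of logarithms.

**Lemma 3.** *The class $\mathcal G_0$ satisfies (W2). Under (W4) it is Donsker, and for every $N$,*

$$\mathbb E\mathcal R(\mathcal G_0)\le C\big(1+(\mathbb E\|A\|^2)^{1/2}\big),$$

*with an absolute constant $C$.*

*Proof:* Condition (W2) follows from the separability of $\mathcal F$ and of the links under locally uniform convergence.

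Put $\|g\|_*=\sup_z|g(z)|/(1+|z|)$. For $t\le1$, the links have $t$-entropy at most $Ct^{-1}\log(2/t)$ in this norm. Indeed, only $|z|\le2/t$ matters. This range is covered by $[-1,1]$ and $O(\log(2/t))$ dyadic intervals. On an interval of length $\ell$ we need uniform precision of order $t\ell$, which costs entropy $C/t$.

For $\delta\le1$, let $\mathcal G_0^\delta$ be the subclass with $\|g\|_*\le\delta$. Let $P_J$ be the projection onto the span of $\nu_1,\dots,\nu_J$, and let $Q_J=I-P_J$. On the parameters $u=(g,\theta)$ of $\mathcal G_0^\delta$, use the pseudometric

$$\mathsf d(u,u')=\min\big\{2\delta,\ \|g-g'\|_*+\|P_J(\theta-\theta')\|\big\}.$$

For every $a\in\mathcal F$,

$$|g(\langle\theta,a\rangle)-g'(\langle\theta',a\rangle)|\le(1+\|a\|)\,\mathsf d(u,u')+|\langle\theta-\theta',Q_Ja\rangle|.\tag{17}$$

For $k\ge0$, put $t_k=2^{-k}\delta$. Partition the parameters into $N_k$ cells of diameter at most $t_k$, with

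$$\log N_k\le C(J+t_k^{-1})\log(2/t_k).$$

Attach independent standard Gaussian variables to all the cells. Let $\xi_k(u)$ be the variable of the level-$k$ cell containing $u$, and put $G(u)=\sum_kt_k\xi_k(u)$.

If $\mathsf d(u,u')>0$, the first $k$ with $t_k<\mathsf d(u,u')$ separates $u$ from $u'$ and has $t_k\ge\mathsf d(u,u')/2$. Therefore

$$\mathbb E(G(u)-G(u'))^2\ge\tfrac12\mathsf d(u,u')^2.$$

Moreover,

$$\mathbb E\sup_uG(u)\le\sum_kt_k\sqrt{2\log N_k}\le C\sqrt{J+1}\,\delta^{1/3}.$$

Fix the curves, put $R^2=N^{-1}\sum_i(1+\|A_i\|)^2$, and let $\xi_i'$ be further independent standard Gaussian variables. By (17), the mean square increments of $N^{-1/2}\sum_i\xi_i'g(\langle\theta,A_i\rangle)$ are at most those of

$$2R\,G(u)+\sqrt{2/N}\,\Big\langle\theta,\sum_i\xi_i'Q_JA_i\Big\rangle.$$

By the Sudakov–Fernique inequality, the expected suprema of these centred Gaussian processes are in the same order. The class is symmetric, and Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. We obtain

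$$\mathbb E\mathcal R(\mathcal G_0^\delta)\le C\big(1+(\mathbb E\|A\|^2)^{1/2}\big)\sqrt{J+1}\,\delta^{1/3}+C(\mathbb E\|Q_JA\|^2)^{1/2}.\tag{18}$$

The choice $J=0$, $\delta=1$ gives the stated bound. Taking $J$ large and then $\delta$ small shows that $\sup_N\mathbb E\mathcal R(\mathcal G_0^\delta)\to0$ as $\delta\to0$.

For a fixed link $g$, the class $\{g(\langle\theta,\cdot\rangle):\|\theta\|\le1\}$ is Donsker. This follows from the central limit theorem in Hilbert space and stability under Lipschitz maps [28, Theorem 2.10.6]. A finite $\delta$-net of links thus gives a Donsker subclass, from which every member of $\mathcal G_0$ differs by an element of $2\mathcal G_0^\delta$. By symmetrization, the empirical process over these differences has expected supremum tending to 0 with $\delta$, uniformly in $N$. The empirical process over $\mathcal G_0$ is therefore asymptotically tight [28, Theorem 1.5.6], and $\mathcal G_0$ is Donsker. ∎

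The lower bound uses a mixture of alternatives, as in [11]. The mixing signs have rank one, as in second-moment arguments for community detection [30].

**Theorem 4.** *In the setting of Theorem 1(b), every estimator has maximal risk at least $\kappa_1(\tau)\kappa_2(\tau)/512$. This holds on a submodel, depending on $n$, in which the law of $A$ is known and the two indices coincide.*

*Proof:* Put $J=\lceil\tau^{-2}\rceil$ and $\alpha_c=\kappa_c(\tau)/4$. Let $I,I'$ be independent and uniform on $\{1,\dots,J\}$, and let

$$A=(\nu_I+\nu_{J+I'})/\sqrt2.$$

For $\sigma\in\{-1,1\}^{2J}$, put $\theta_\sigma=(2J)^{-1/2}\sum_j\sigma_j\nu_j$. Then $\|A\|=\|\theta_\sigma\|=1$, and

$$\chi_\sigma:=\sigma_I\sigma_{J+I'}=g_0(\langle\theta_\sigma,A\rangle),\qquad g_0(z)=2\min(1,\sqrt J|z|)-1.$$

Take $Y\in\{0,1\}$. Under $P_0$, let $m=\varrho=1/2$. Under $P_\sigma$, let

$$\varrho=\frac{1+\alpha_2\chi_\sigma}2,\qquad m=\frac12+\frac{\alpha_1\chi_\sigma}{2(1+\alpha_2\chi_\sigma)}=\frac12+\frac{\alpha_1(\chi_\sigma-\alpha_2)}{2(1-\alpha_2^2)}.\tag{19}$$

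Here $\varrho\ge3/8$ and $1/3\le m\le2/3$. Since $\sqrt J\le\sqrt2/\tau$, the increments of $\alpha_cg_0$ over a distance $t$ are at most

$$\frac{\kappa_c(\tau)}{\sqrt2}\min(1,t/\tau)\le\kappa_c(t).$$

All these laws therefore belong to $\mathcal P(\kappa_1,\kappa_2)$.

The likelihood ratio of one observation is $1+\chi_\sigma\zeta$, where

$$\zeta=\begin{cases}-\alpha_2,&\omega=0,\\ \alpha_2+\alpha_1,&\omega=1,\ Y=1,\\ \alpha_2-\alpha_1,&\omega=1,\ Y=0.\end{cases}$$

Under $P_0$, the variable $\zeta$ is independent of $A$, with mean 0 and variance $v=\alpha_2^2+\alpha_1^2/2$. By (7), $nv/J\le3/32$.

Let $\bar P$ be the law of the observed sample when $\sigma$ is uniform. Let $Z,Z'$ be independent means of $J$ fair signs. Then

$$\int\Big(\frac{d\bar P}{dP_0^n}\Big)^2dP_0^n=\mathbb E(1+vZZ')^n\le\mathbb Ee^{nvZZ'}\le\mathbb Ee^{n^2v^2Z^2/(2J)}\le\Big(1-\frac{n^2v^2}{J^2}\Big)^{-1/2}.$$

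The last two steps use that $\sqrt JZ'$ and $\sqrt JZ$ are sub-Gaussian with parameter 1. The total variation distance between $\bar P$ and $P_0^n$ is therefore below $1/4$.

Consider the event $E=\{\tilde\mu\ge1/2-\alpha_1\alpha_2/4\}$. If $P_0^n(E)\le7/8$, the risk under $P_0$ is at least $\alpha_1\alpha_2/32$.

Otherwise $\bar P(E)\ge5/8$. For at least half of the $\sigma$, the mean of $\chi_\sigma$ is nonpositive, and then (19) gives $\mu\le1/2-\alpha_1\alpha_2/2$. Such a $\sigma$ and the event $E$ occur together with probability at least $1/8$. The average risk is again at least $\alpha_1\alpha_2/32$, which is the stated bound. ∎

We now turn to the hazard. For a Borel set $\mathcal C$ of curves, such as a fixed ball or the whole space, the hazard of $B$ given $A\in\mathcal C$ is

$$\lambda_{\mathcal C}(b)=\frac{f_{\mathcal C}(b)}{\mathbb P(B>b,A\in\mathcal C)},\qquad f_{\mathcal C}(t)=\mathbb E\big[f(A,t)\mathbf 1_{\mathcal C}(A)\big],$$

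where $f(a,\cdot)$ is the conditional density of $B$. As usual, $X_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|X_n|>C'u_n)<\infty$ for some $C'$.

**Corollary 2.** *Assume the missingness condition in (W1), and (W4). Suppose that $f\le\Theta$ for a known $\Theta$, that $f_{\mathcal C}$ is twice continuously differentiable near $b$, and that $\mathbb P(B>b,A\in\mathcal C)>0$. Suppose also that one of the following holds:*

*(i) $\varrho$ is a Lipschitz function of a single index;*

*(ii) $\mathcal C=\mathcal F$ and $f(a,t)=g(\langle\theta,a\rangle,t)$, where $|g(z,t)-g(z',t)|\le\Lambda(t)|z-z'|$ with $\Lambda$ bounded and integrable.*

*If $h=h_n\to0$ and $nh/\log n\to\infty$, there is an estimator, the same in both cases, such that*

$$\hat\lambda_{\mathcal C}(b)-\lambda_{\mathcal C}(b)=O(h^2)+O_{a.co.}\Big(\sqrt{\frac{\log n}{nh}}\Big).$$

*Proof:* Constants may now depend on the law. For large $n$, put $\upsilon=2\Theta h\le1$ and

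$$Y=\upsilon^{-1}\mathbf 1\{|B-b|\le h,\ A\in\mathcal C\}.$$

Then $0\le m\le1$ and $\Theta\,\mathbb EY=f_{\mathcal C}(b)+O(h^2)$. One of $m$ and $1/\varrho$ lies in $L\mathcal G_0$, with $L$ independent of $h$.

Since $Y$ is not bounded by 1, we make three changes to Section 2.1:

- Take $T=\mathcal G_0\cup\{p_1,p_2\}$ with the constant pilot $p=(0,1)$.
- Put $e_1(i)=\sqrt\upsilon\,\omega_i(Y_i-x_1(i))$.
- For $c=1$, replace $M$ in (2) and (3) by $M'=M/\sqrt\upsilon$, and multiply each $\sigma_l$ by an independent Bernoulli($\upsilon$) variable, over which (2) also averages.

For $\varphi=\varphi_{i,1}$ and $|z|\le M'$, convexity gives

$$\varphi(z)\le\varphi(0)+\gamma_1(i)z+\frac{|z|}{M'}\Big[\frac{\varphi(M')+\varphi(-M')}2-\varphi(0)\Big].$$

The bracket is nonnegative, and $\Phi_{i-1}$ equals $\varphi(0)$ plus $\upsilon$ times the bracket. Also $|e_1(i)|\le\upsilon^{-1/2}\le M'$ and $\mathbb E_{i-1}|e_1(i)|\le2\sqrt\upsilon\le\upsilon M'$. Hence (12) holds after applying $\mathbb E_{i-1}$.

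The same bounds give $\mathbb E_{i-1}e_1(i)^2\le2$. Therefore (9) and (13) hold with $\sqrt\upsilon\Delta_1$ in place of $\Delta_1$, and (4) still applies. Lemma 3, used on the observations kept by the Bernoulli variables, gives

$$\mathbb EU_0\le CM'\sqrt{N\upsilon}+C\sqrt N\le C\sqrt N.$$

The proofs of Lemma 2 and Corollary 1 now yield $\mathbb E|[\Delta_1,\Delta_2]|\le C(N\upsilon)^{-1/2}$. The conditional variance of $\hat\psi_i$ is at most $C/\upsilon$. Hence $\mathbb E|\hat\mu-\mathbb EY|\le C(Nh)^{-1/2}$.

For the denominator, Theorem 2 applied to $\mathbf 1\{B>b,A\in\mathcal C\}$ gives expected error at most $CN^{-1/2}$.

Split the sample into $k=\lceil16\log n\rceil$ groups of size $\lfloor n/k\rfloor$, and compute both estimates in each group. Each estimate is within four times its bound with probability at least $3/4$. By Hoeffding's inequality, each median is within that distance except with probability $e^{-k/8}\le n^{-2}$. The required estimator is $\Theta$ times the ratio of the two medians, set to 0 if the denominator vanishes. ∎

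### 3.2. DISCUSSION AND COMMENTS

**Why one function is enough.** The bias of (5) is the inner product $[\Delta_1,\Delta_2]$, up to sign. The usual analysis bounds it by the product of two norms. The recursion instead makes each error nearly orthogonal to $\mathcal G$ and to both forecasts. If either true function lies in a multiple of $\mathcal G$, the two errors are then nearly orthogonal to each other, however slowly they decrease.

**Two rough links do not replace one Lipschitz link.** For Hölder links, Theorem 1(b) gives the rate

$$n^{-(\beta_1+\beta_2)/(2+2\min(\beta_1,\beta_2))},\qquad 0\le\beta_1,\beta_2\le1.$$

The root-$n$ threshold concerns the larger exponent, as in [17], and not the sum. Over all covariate laws with second moment at most one, the two exponents $0.99$ and $0.99$ do not suffice, while $1$ and $0$ do.

**Limitations.** The bound $M$ must be known. The risk bounds are uniform over the models, whereas (6) holds for each fixed law. Evaluating (2) requires maximization over $\mathcal G$, and we give no polynomial-time algorithm for $\mathcal G_0$. Corollary 2 concerns a fixed set of curves of positive probability, and not the hazard at a single curve studied in [3].

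## 4. EXAMPLES

Table 1 lists some cases of Theorem 1(b).

**Table 1. Minimax rates in infinite dimension, under (W1) and $\mathbb E\|A\|^2\le1$.**

| Regression $m$ | Observation probability $\varrho$ | Rate |
|---|---|---|
| unrestricted | Lipschitz link | $n^{-1/2}$ |
| Lipschitz link | unrestricted | $n^{-1/2}$ |
| link with modulus $t\log(e/t)$, $t\le1$ | the same modulus | $n^{-1/2}\log n$ |
| $\beta$-Hölder link | $\beta$-Hölder link | $n^{-\beta/(1+\beta)}$ |
| unrestricted | $\beta$-Hölder link | $n^{-\beta/2}$ |

For a concrete case, let $A$ be Brownian motion in $L^2[0,1]$, and let $\varrho\ge1/M$ be an unknown Lipschitz function of an unknown integral $\int\theta A$. Let $B$ be any M.A.R. response, such as a noisy hitting time of the path. Theorem 1(a) gives an efficient estimator of $\mathbb P(B>b)$. If $V>0$, it also gives the asymptotic 95% interval $\hat\mu\pm1.96(\hat V/n)^{1/2}$.

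Theorems 2 and 3 also apply to other classes. The absolutely convex hull of $\mathcal G_0$ is Donsker under (W4), and covers finite sums of bounded Lipschitz single-index functions. Another admissible model takes the logit of $\varrho$ in a given ball of a reproducing kernel Hilbert space with a bounded continuous kernel.

Finally, let $\omega$ be an unconfounded treatment with $1/M\le\varrho\le1-1/M$ and bounded outcomes. Under (W4), apply Theorem 1(a) to each arm. The difference of the two estimates is efficient for the average treatment effect if the propensity score is a Lipschitz function of a single index, or if both outcome regressions are.

## 5. CONCLUSIONS

For a bounded M.A.R. response with a known overlap bound, a Donsker condition on either nuisance function suffices for efficient estimation of the mean. With a square-integrable functional covariate, one Lipschitz single-index structure provides this condition. In infinite dimension, and uniformly over covariate laws with bounded second moment, no weaker concave modulus gives the root-$n$ rate, even when it is imposed on both links. The same estimator attains the minimax rate for every pair of such moduli.
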